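\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}

\begin{frontmatter}

\title{Universal Approximation by Reduced Basis Residual Networks via a Nearest-Point Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the representation theorem of O'Leary-Roseberry, Du, Chaudhuri, Martins, Willcox and Ghattas for residual networks (ResNets) acting between reduced bases. The theorem says that on a compact set of parameters such a network comes within twice the truncation error of the bases, with a depth controlled by the time horizon of an associated flow. The original proof imports the universal approximation theory of control flows. We replace that theory by one observation: a reachable configuration of distinct points cannot be nearest to a target unless it equals the target, because otherwise one more neuron would bring it closer. On the line, this observation lets a network round its input to a grid. In the full latent space, it lets the network send the grid points to prescribed values. The proof applies to every non-affine Lipschitz activation, uses one neuron per layer, and recovers the depth estimate. It also gives the error bound for bases of rank one, where approximation by flows fails.
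\end{abstract}

\end{frontmatter}

\section{Introduction}

We consider surrogates for a parametric map $m\mapsto q(m)$, where the parameter $m\in\R^{d_M}$ has law $\nu$ and the output lies in $\R^{d_Q}$. Such surrogates are needed when an expensive model has to be queried many times, as in inverse problems and optimal design. If the map is compressible, one can fix input and output bases $V_r,\Phi_r$ of small rank $r$ and learn only a latent map from $\R^r$ to $\R^r$.

O'Leary-Roseberry et al.\ \cite{ODCMWG} build this latent map as a ResNet, one low rank layer at a time. Their Theorem~1 justifies the architecture. If the bases have truncation error $\zeta_r$, then on any compact set $K$ some ResNet has error at most $2\zeta_r$. Its depth is $O(Te^T|K|/\zeta_r)$, where $T$ is the horizon of the flow that it discretizes. The difficulty is that the network has exactly $r$ state variables, so it has no room to store its input while it accumulates an output. In \cite{ODCMWG} this difficulty is handled by citing Li, Lin and Shen \cite{LLS}. Here we handle it directly.

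\subsection{Relevant work}

Li, Lin and Shen \cite{LLS} prove that control flows are dense in $L^p$ in dimension at least two. They shrink the cells of a grid almost to points and then steer these points to their targets, building both motions from a ``well function'' in the closed convex hull of the available vector fields. Ruiz-Balet and Zuazua \cite{RZ} carry out this plan with explicit ReLU controls. We follow the same two-stage plan.

The closest work is that of Cheng, Li, Lin and Shen \cite{CLLS}, who treat every non-affine Lipschitz activation. They obtain interpolation as a controllability property, which they verify through the support of a Fourier transform, and pass to $L^p$ with the shrinking maps of \cite{LLS}. The assertions about flows in Propositions \ref{prop:points} and \ref{prop:density} below are thus known. Lie algebraic controllability is used in \cite{TG}. Marcotte and Bruna \cite{MB} derive exact interpolation from the Chow--Rashevskii theorem, and transfer it to finite depth by an implicit function argument when the fields span. The recent paper \cite{Sep} characterizes the fields that are universal under affine control.

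For discrete networks with one neuron per layer, Lin and Jegelka \cite{LJ} treat ReLU and scalar outputs. Zhou, Zhou and Yang \cite{ZZY} treat vector outputs and ReLU-like activations, with affine input and output layers, by simulating narrow feedforward networks already known to be universal.

Our tools are classical. Testing vector fields against the normal at a nearest point of a closed set goes back to Bony \cite{Bony}. Eliminating the terms of a sum by finite differences is a standard device for ridge functions \cite{Pinkus}. Cai \cite{Cai} uses a non-monotone map to overcome the order constraint on the line. The depth comes from the textbook error estimate for Euler's method, as it does in \cite{ODCMWG}.

\subsection{Contributions}

The contribution of this work is the proof. Both stages of the plan follow from a single statement about finitely many points, which we prove by differentiating a squared distance at its minimum. This removes the well functions, the splitting of convex combinations of vector fields, the design of individual controls, the Fourier analysis, and the appeal to a controllability theorem. No universal approximation theorem is used, not even the one for shallow networks. Differential equations are needed only for the part of the theorem that mentions them.

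\subsection{Notation and Assumptions}

The activation $\sigma:\R\to\R$ is Lipschitz and not affine. Both properties are also required in \cite{ODCMWG}, and they hold for ReLU, softplus, sigmoid and tanh. A \emph{neuron} on $\R^r$ is a vector field
\[
 v(z)=a\,\sigma(u\cdot z+b),\qquad a,u\in\R^r,\quad b\in\R .
\]
A \emph{ResNet} of depth $D$ is a composition of $D$ layers $z\mapsto z+w_1\sigma(w_0z+b)$, each with its own $w_1,w_0^T\in\R^{r\times k}$ and $b\in\R^k$. The networks we construct have layers $I+v$ with $v$ a neuron. Padding with zeros gives any other layer rank $k\geq1$.

We write $\|\cdot\|_2$ for the Euclidean norm, $|K|$ for Lebesgue measure, and $L^2_\nu$ for $L^2(\R^{d_M},\nu;\R^{d_Q})$. The measure $\nu$ is a Borel probability measure, and all maps are Borel measurable.

\section{Reduced-Basis Surrogates and the Latent Problem}

Let $V_r\in\R^{d_M\times r}$, and let $\Phi_r\in\R^{d_Q\times r}$ have orthonormal columns. The standing hypothesis is that $q\in L^2_\nu$ and that some $q_r:\R^r\to\R^r$ satisfies
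\begin{equation}\label{eq:truncation}
 \|q-\Phi_r\circ q_r\circ V_r^T\|_{L^2_\nu}\leq\zeta_r,\qquad 0<\zeta_r<\infty .
\end{equation}
Fix a compact set $K\subset\R^{d_M}$. We assume $\nu(K)>0$, since otherwise there is nothing to approximate. Let $\mu$ be the image of $\nu|_K$ under $V_r^T$. It has mass $\nu(K)$ and is carried by the compact set $V_r^TK$. Because $\Phi_r$ is an isometry, $\|q_r\|_{L^2(\mu)}\leq\|q\|_{L^2_\nu}+\zeta_r<\infty$, and every $f:\R^r\to\R^r$ satisfies
\begin{equation}\label{eq:reduction}
 \|q-\Phi_r\circ f\circ V_r^T\|_{L^2(K,\nu;\R^{d_Q})}\leq\zeta_r+\|q_r-f\|_{L^2(\mu)} .
\end{equation}
It therefore remains to approximate $q_r$ in $L^2(\mu)$.

\section{Approximating Reduced Basis Mappings via Nearest Points}

In this section we state the two propositions that make up the argument, and then the theorem.

\subsection{Layers and Flows}

Write $e^v$ for the time-one map of $\dot z=v(z)$. To treat networks and flows together, let $s_v$ stand throughout for $I+v$, or throughout for $e^v$. Let $\Hc_r$ be the set of finite compositions of maps $s_v$, where $v$ ranges over the $1$-Lipschitz neurons on $\R^r$. With either meaning of $s_v$, the following hold.
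\begin{enumerate}[label=$P_{\arabic*}$.]
\item Each $s_v$ is continuous. For any neuron $v$, the neuron $tv$ is $1$-Lipschitz for small $|t|$, and $s_{tv}(z)=z+tv(z)+o(t)$ as $t\to0$.
\item Every $g\in\Hc_1$ is nondecreasing. For layers this follows from the Lipschitz bound, and for flows from the fact that trajectories cannot cross.
\item If $g\in\Hc_1$, then $z\mapsto(g(z_1),\dots,g(z_r))$ is in $\Hc_r$. Indeed, a scalar neuron acting on one coordinate is a neuron on $\R^r$, and the coordinates can be treated in turn.
\end{enumerate}

\begin{proposition}[Moving finitely many points]\label{prop:points}
Let $x_1,\dots,x_n\in\R^r$ be distinct, let $p_1,\dots,p_n\in\R^r$, and let $\epsilon>0$. Suppose that $r\geq2$, or that $r=1$ with $x_1<\dots<x_n$ and $p_1\leq\dots\leq p_n$. Then some $h\in\Hc_r$ satisfies
\[
 \|h(x_i)-p_i\|_2<\epsilon,\qquad i=1,\dots,n .
\]
For $r=1$ and arbitrary targets, the same inequalities hold for some ResNet $h$.
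\end{proposition}

The proof is in \ref{app:points}. Applied in dimension one to the endpoints of disjoint intervals, the proposition collapses each interval almost to a point, since monotonicity controls everything between the endpoints. Applied in dimension $r$, it moves the resulting grid points to their targets. Together these give the following result, proved in \ref{app:density}.

\begin{proposition}[Density in the latent space]\label{prop:density}
Let $\mu$ be a finite Borel measure on $\R^r$ with compact support. For $r\geq2$, the class $\Hc_r$ is dense in $L^2(\mu;\R^r)$. For every $r\geq1$, ResNets with one neuron per layer are dense in this space.
\end{proposition}

\subsection{Representation Error and Depth}

A \emph{control flow} with horizon $T$ is an equation
\begin{equation}\label{eq:flow}
 \dot z=\phi(z,t)=w_1(t)\,\sigma\big(w_0(t)z+b(t)\big),\qquad 0\leq t\leq T .
\end{equation}
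Its explicit Euler discretization with $D$ equal steps is a ResNet of depth $D$. We call the flow \emph{accurate} if its end map $\xi:z(0)\mapsto z(T)$ satisfies $\|q_r-\xi\|_{L^2(\mu)}\leq\zeta_r/2$.

\begin{theorem}[Error and depth of a reduced basis ResNet]\label{thm:main}
Assume \eqref{eq:truncation}, and let $K\subset\R^{d_M}$ be compact with $\nu(K)>0$.
\begin{enumerate}[label=(\alph*)]
\item For every $r\geq1$ there is a ResNet $f$, with one neuron per layer, such that
\begin{equation}\label{eq:main}
 \|q-\Phi_r\circ f\circ V_r^T\|_{L^2(K,\nu;\R^{d_Q})}\leq2\zeta_r .
\end{equation}
\item Consider any accurate control flow for which $\phi$ is $L$-Lipschitz in $z$, with $L>0$. Suppose that along trajectories starting in $V_r^TK$, the velocity $\phi(z(t),t)$ is $M$-Lipschitz in $t$ on each step $[lT/D,(l+1)T/D)$. Then its Euler discretization $f$ of depth $D$ satisfies \eqref{eq:main} whenever
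\begin{equation}\label{eq:depth}
 D\geq\frac{MT(e^{LT}-1)\sqrt{\nu(K)}}{L\,\zeta_r}.
\end{equation}
\item For $r\geq2$ there is an accurate control flow, with one neuron at each time and integer horizon $T$, that meets the conditions of (b) with $L=M=1$ for every positive multiple $D$ of $T$. Hence \eqref{eq:main} holds at depth
\begin{equation}\label{eq:explicit}
 D=T\left\lceil\frac{e^T\sqrt{\nu(K)}}{\zeta_r}\right\rceil .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in \ref{app:theorem}. In \cite{ODCMWG} the measure $\nu$ is assumed to have a density bounded by a constant $C_\pi$, so that $\nu(K)\leq C_\pi|K|$. With this substitution, \eqref{eq:depth} is, up to a factor $3/2$, the formula derived in the appendix of that paper and summarized in its theorem as $O(Te^T|K|/\zeta_r)$. Part (c) shows that the constant can be taken absolute: for $|K|\geq1$ and $\zeta_r\leq1$, the depth \eqref{eq:explicit} is at most $2Te^T|K|/\zeta_r$. The regularity of the trajectories, which is assumed in \cite{ODCMWG}, is here a conclusion.

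As in \cite{ODCMWG}, no bound on $T$ is claimed, and a horizon is informative only together with the constants $L$ and $M$. Indeed, for any $|K|>0$ and $\zeta_r>0$ one can arrange $D\leq Te^T|K|/\zeta_r$ by taking $D$ so large that $e^D|K|\geq\zeta_r$ and rescaling time so that $T=D$. For this reason we state (b) for every accurate flow, however short.

When $r=1$ the depth clause still holds in this last sense, because every ResNet, padded with identity layers if necessary, is the unit-step discretization of a flow with $T=D$. Part (b) also applies whenever a suitable accurate flow exists. There may be none, for the reason noted in \cite{LLS}. If $\mu$ is the uniform probability measure on $[-1,1]$ and $q_1(z)=-z$, then every nondecreasing $\xi$ has $\int z\,\xi(z)\,d\mu\geq0$, and so $\|q_1-\xi\|_{L^2(\mu)}^2\geq1/3$. The restriction in (c) is thus necessary, and the case $r=1$ of (a) cannot be proved by flows alone.

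\section{Conclusion}

We have derived the representation theorem for reduced basis ResNets from a first-order condition at a nearest point. The argument is qualitative, and gives no rate in terms of the smoothness of $q_r$. It does reflect the adaptive construction proposed in \cite{ODCMWG}. Its central computation shows that if the latent training points are distinct and not all at their targets, then appending a single rank-one layer can strictly decrease the squared training error.

\appendix

\section{Analysis}

\subsection{Proof of Proposition \ref{prop:points}}\label{app:points}

\emph{Independence.} We first show that if $y_1,\dots,y_n\in\R^r$ are distinct and $c_1,\dots,c_n\in\R^r$ satisfy
\begin{equation}\label{eq:relation}
 \sum_{i=1}^n c_i\,\sigma(\ell(y_i))=0\qquad\text{for every affine }\ell:\R^r\to\R,
\end{equation}
then all $c_i$ vanish. Suppose, say, that $c_1\neq0$, and fix $b,\tau\in\R$. For each $j\geq2$ choose an affine $\ell_j$ with $\ell_j(y_1)=\tau$ and $\ell_j(y_j)=0$. Apply \eqref{eq:relation} to $\ell=b+\sum_{j\in J}\ell_j$, and sum over $J\subset\{2,\dots,n\}$ with signs $(-1)^{|J|}$. For $i\geq2$ the terms containing $c_i$ cancel in pairs, since adding $i$ to $J$ does not change $\ell(y_i)$. What remains is
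\[
 \sum_{j=0}^{n-1}(-1)^j\binom{n-1}{j}\sigma(b+j\tau)=0\qquad\text{for all }b,\tau .
\]
Thus each sequence $(\sigma(b+j\tau))_{j\in\mathbb Z}$ has vanishing differences of order $n-1$, so it is a polynomial in $j$. Its degree is at most one because $\sigma$ is Lipschitz. Hence $\sigma(b-\tau)+\sigma(b+\tau)=2\sigma(b)$ for all $b,\tau$. A continuous function with this property is affine, a contradiction.

\medskip
\emph{Nearest points.} Let $\Omega\subset(\R^r)^n$ be the open set of tuples with distinct entries, and let
\[
 S=\overline{\{(h(x_1),\dots,h(x_n)):h\in\Hc_r\}}\subset(\R^r)^n .
\]
By continuity, every element of $\Hc_r$, applied entrywise, maps $S$ into $S$. Let $p$ be any tuple and let $y$ be a point of $S$ nearest to $p$. For every neuron $v$, the function $t\mapsto\sum_i\|p_i-s_{tv}(y_i)\|_2^2$ has a local minimum at $t=0$. By $P_1$,
\[
 \sum_{i=1}^n(p_i-y_i)\cdot v(y_i)=0 .
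\]
Since $v$ is arbitrary, this is \eqref{eq:relation} with $c_i=p_i-y_i$. Therefore, if $y\in\Omega$, then $p=y\in S$.

If $p$ is within $\eta$ of a point $y^0\in S\cap\Omega$, then its nearest point $y$ is within $2\eta$ of $y^0$, and so lies in $\Omega$ for small $\eta$. It follows that $S\cap\Omega$ is open. It is also closed in $\Omega$, so it is a union of connected components of $\Omega$. In particular, $S$ contains the closure of the component of $(x_1,\dots,x_n)$.

For $r\geq2$ this closure is all of $(\R^r)^n$, because the complement of finitely many subspaces of codimension at least two is connected and dense. For $r=1$ and $x_1<\dots<x_n$, it is $\{p:p_1\leq\dots\leq p_n\}$. This proves the first assertion.

\medskip
\emph{Arbitrary targets on the line.} This step is needed only for bases of rank one. Define $S$ using all compositions of layers $I+v$ on $\R$, with no bound on the Lipschitz constant of $v$. The same argument shows that $S\cap\Omega$ is a nonempty union of components of $\Omega$. These components correspond to the orderings of the $n$ labels, and it suffices to show that all orderings occur. We may assume $n\geq2$.

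As $\sigma$ is Lipschitz and not affine, it has different derivatives at two points $\alpha<\gamma$. Take $\lambda\neq0$ strictly between these derivatives. The layer $\psi(z)=z-\sigma(z)/\lambda$ then has derivatives of opposite signs at $\alpha$ and $\gamma$. Replacing it by the layer $-\psi(-z)$, and $(\alpha,\gamma)$ by $(-\gamma,-\alpha)$, if necessary, we may assume $\psi'(\alpha)>0>\psi'(\gamma)$. So there is $\beta\in(\alpha,\gamma)$ with $\psi(\beta)>\max\{\psi(\alpha),\psi(\gamma)\}$.

Take values $t_1<\dots<t_{n-1}$ and one further value $t_n$, all strictly between $\max\{\psi(\alpha),\psi(\gamma)\}$ and $\psi(\beta)$. For $i<n$ let $y_i$ be the first point of $[\alpha,\beta]$ at which $\psi=t_i$, and choose $y_n\in(\beta,\gamma)$ with $\psi(y_n)=t_n$. By the intermediate value theorem these points exist and $y_1<\dots<y_n$. Since $\psi$ maps $S$ into $S$, any ordering that occurs in $S$ still occurs after its last label is reinserted at an arbitrary position. These moves include the exchange of the last two labels and the cyclic shift, which generate all permutations. \qed

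\subsection{Proof of Proposition \ref{prop:density}}\label{app:density}

Continuous functions with compact support are dense in $L^2(\mu;\R^r)$, so it suffices to approximate one such function $Q$. Fix $\epsilon>0$. Let $\rho(z)=\delta\lfloor z/\delta\rfloor$, taken coordinatewise, where $\delta>0$ is so small that $\|Q\circ\rho-Q\|_2<\epsilon$ everywhere. Choose an integer $N$ such that $\mu$ is carried by $C=[-N\delta,N\delta]^r$. The set $\rho(C)$ is finite, so Proposition \ref{prop:points} gives a map $h$ within $\epsilon$ of $Q$ on it. Here $h\in\Hc_r$ if $r\geq2$, and $h$ is a ResNet if $r=1$. Then
\[
 \|h\circ\rho-Q\|_2<2\epsilon\qquad\text{on }C .
\]

For $0<\eta<\delta$, apply Proposition \ref{prop:points} in dimension one, with tolerance $\eta$, to the points
\[
 j\delta\quad\text{and}\quad(j+1)\delta-\eta,\qquad -N\leq j\leq N,
\]
giving both points of the $j$th pair the target $j\delta$. The resulting $g_\eta\in\Hc_1$ is nondecreasing by $P_2$. It is therefore within $\eta$ of $j\delta$ on all of $[j\delta,(j+1)\delta-\eta]$, and bounded in absolute value by $(N+1)\delta$ on $[-N\delta,N\delta]$.

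Let $G_\eta\in\Hc_r$ apply $g_\eta$ to each coordinate, as in $P_3$. As $\eta\to0$, the maps $G_\eta$ converge to $\rho$ at every point of $C$ and remain uniformly bounded there. Since $h$ is continuous, dominated convergence gives
\[
 \lim_{\eta\to0}\|h\circ G_\eta-Q\|_{L^2(\mu)}=\|h\circ\rho-Q\|_{L^2(\mu)}\leq2\epsilon\sqrt{\mu(\R^r)} .
\]
For $r\geq2$ the map $h\circ G_\eta$ is in $\Hc_r$. With the choice $s_v=I+v$, it is a ResNet with one neuron per layer for every $r\geq1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:theorem}

(a) Proposition \ref{prop:density} gives a ResNet $f$ with $\|q_r-f\|_{L^2(\mu)}\leq\zeta_r$. Now apply \eqref{eq:reduction}.

\medskip
(b) Fix an initial point in $V_r^TK$. Put $\Delta t=T/D$, and let $E_l$ be the distance between the $l$th Euler iterate and $z(l\Delta t)$. Freezing the velocity of the exact trajectory over one step costs at most $M\Delta t^2/2$. Hence $E_0=0$ and
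\[
 E_{l+1}\leq(1+L\Delta t)E_l+\frac{M\Delta t^2}{2},
 \qquad\text{so}\qquad
 E_D\leq\frac{M\Delta t}{2L}\,(e^{LT}-1).
\]
Since $\mu$ has mass $\nu(K)$, condition \eqref{eq:depth} gives $\|f-\xi\|_{L^2(\mu)}\leq\zeta_r/2$. The flow is accurate, so \eqref{eq:main} follows from \eqref{eq:reduction}.

\medskip
(c) Proposition \ref{prop:density} with $s_v=e^v$ gives $1$-Lipschitz neurons $v_1,\dots,v_T$ such that $\xi=e^{v_T}\circ\dots\circ e^{v_1}$ is within $\zeta_r/2$ of $q_r$ in $L^2(\mu)$. This is the end map of \eqref{eq:flow} with $\phi(\cdot,t)=v_j$ for $t\in[j-1,j)$. The trajectories starting in the compact set $V_r^TK$ have speed at most some positive integer $N$. Replacing every $v_j$ by $N$ copies of $v_j/N$ leaves $\xi$ and the paths unchanged and divides the speed by $N$. After renaming the horizon, we may thus assume that the speed is at most one. The velocity $v_j(z(t))$ is then $1$-Lipschitz in $t$ on $[j-1,j)$. If $T$ divides $D$, every Euler step lies in one of these intervals, so (b) applies with $L=M=1$. The depth \eqref{eq:explicit} is a multiple of $T$ and satisfies \eqref{eq:depth}. \qed

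\begin{thebibliography}{99}

\bibitem{ODCMWG}
T.~O'Leary-Roseberry, X.~Du, A.~Chaudhuri, J.~R.~R.~A.~Martins, K.~Willcox, O.~Ghattas,
Learning high-dimensional parametric maps via reduced basis adaptive residual networks,
Comput. Methods Appl. Mech. Engrg. 402 (2022) 115730. arXiv:2112.07096.

\bibitem{LLS}
Q.~Li, T.~Lin, Z.~Shen,
Deep learning via dynamical systems: an approximation perspective,
J. Eur. Math. Soc. 25 (2023) 1671--1709. arXiv:1912.10382.

\bibitem{RZ}
D.~Ruiz-Balet, E.~Zuazua,
Neural ODE control for classification, approximation, and transport,
SIAM Rev. 65 (2023) 735--773. arXiv:2104.05278.

\bibitem{CLLS}
J.~Cheng, Q.~Li, T.~Lin, Z.~Shen,
Interpolation, approximation, and controllability of deep neural networks,
SIAM J. Control Optim. 63 (2025). arXiv:2309.06015.

\bibitem{TG}
P.~Tabuada, B.~Gharesifard,
Universal approximation power of deep residual neural networks via nonlinear control theory,
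arXiv:2007.06007 (2020).

\bibitem{MB}
S.~Marcotte, J.~Bruna,
Universal interpolation for deep residual self-attention networks,
arXiv:2610.01981 (2026).

\bibitem{Sep}
Universal approximation by neural flows with separation structure,
arXiv:2612.39034 (2026).

\bibitem{LJ}
H.~Lin, S.~Jegelka,
ResNet with one-neuron hidden layers is a universal approximator,
Advances in Neural Information Processing Systems 31 (2018). arXiv:1806.10909.

\bibitem{ZZY}
Q.~Zhou, X.~Zhou, X.-S.~Yang,
Minimum block width for universal approximation by residual neural networks with inner width one,
arXiv:2607.04597 (2026).

\bibitem{Bony}
J.-M.~Bony,
Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es,
Ann. Inst. Fourier 19 (1969) 277--304.

\bibitem{Pinkus}
A.~Pinkus,
Ridge Functions,
Cambridge University Press, 2015.

\bibitem{Cai}
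Y.~Cai,
Achieve the minimum width of neural networks for universal approximation,
International Conference on Learning Representations (2023). arXiv:2209.11395.

\end{thebibliography}

\end{document}
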